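# The Optimal Privacy–Utility Trade-off in Decentralized Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that solve a min-max problem together can expose their records through their messages. For nonconvex–strongly-concave objectives, Quan et al. (2025) gave a private method whose budget for reaching an $\epsilon$-stationary point scales as $\epsilon^{-8}$ in concentrated-privacy units. We determine the optimal budget. Suppose that $m\ge2$ agents hold $n$ records each and that the entire transcript must be $\rho$-zero-concentrated differentially private, with $\rho\le1$. For small $\epsilon$ and at least polylogarithmic dimensions, the necessary and sufficient condition is, up to absolute constants,

$$mn^2\rho\ \gtrsim\ \big(\sqrt\kappa\,d_1+\kappa^{3/2}d_2\big)\,\frac{L\Delta G}{\epsilon^3}.$$

Here $d_1$ and $d_2$ are the primal and dual dimensions, $\kappa$ is the condition number, $L$ is the smoothness, $G$ is the gradient bound and $\Delta$ is the initial gap. A first-order method attains the bound on every connected network. The lower bound holds for all interactive protocols, with no limit on computation or communication. It shows that the dual dimension, which a trusted curator can avoid entirely, enters the leading term as soon as the data are split between two agents.

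## 1 Introduction

Min-max objectives arise in AUC maximization, fair learning and adversarial training. When the data belong to several institutions, these objectives are optimized by exchanging gradients, and the exchange itself must be made private.

Quan et al. [1] study this problem for objectives that are nonconvex in $x$ and strongly concave in $y$. Their convergence theorem for DPMixSGD has an error floor proportional to the injected variance, and their privacy theorem makes that variance cubic in the number of iterations. Together these give $\epsilon$-stationarity under $(\theta,\gamma)$-differential privacy when

$$\theta=\Omega\big(G\sqrt{d\ln(1/\gamma)}/(\sqrt m\,\epsilon^4)\big),\qquad d=\max\{d_1,d_2\}.$$

Their privacy proof concerns network averages and does not cover individual messages.

Finding the best possible guarantee raises three difficulties.

- Errors in the dual gradient are amplified by the condition number. An analysis that treats both variables alike charges this amplification to the primal dimension too.
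- An agent knows its whole loss function and may send any function of it. Oracle lower bounds therefore do not apply.
- A curator can solve the inner problem without releasing its solution. Any lower bound involving $d_2$ must use the fact that the data are split.

Our contributions are the following.

- **An improved guarantee.** We give a method that protects every message and has the requirement displayed in the abstract (Theorems 1 and 2). Previous work protecting every message needed order $d/\epsilon^4$ [2].
- **A matching lower bound.** No protocol can improve either term by more than an absolute constant (Theorem 3). The previous lower bound for private nonconvex min-max problems had order $d/\epsilon^2$ [3].
- **Two consequences.** A curator can need exponentially fewer records than two agents (Remark 3). Without strong concavity, the two dimensions have different exponents, and the optimal requirement is $d_1/\epsilon^4+d_2/\epsilon^6$ (Corollary 1).

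## 2 Related works

### 2.1 Decentralized min-max optimization

DPMixSGD builds on DM-HSGD [4], which uses $O(\kappa^3\epsilon^{-3})$ stochastic gradients. On a single machine, Zhang, Zhang and Xu [5] obtain $O(\kappa^{3/2}\epsilon^{-3})$ for Moreau-envelope stationarity. Zhang, Wu and Yang [6] prove a matching bound for zero-respecting methods. These results count oracle calls and are dimension-free.

We borrow from [6] the idea of a quadratic coupling that makes $y$ move $\sqrt\kappa$ times faster than $x$. Our outer loop is the proximal-point scheme of Rafique et al. [7].

### 2.2 Differential privacy (DP)

For private minimization, gradient differences in the style of SPIDER [8] give the requirement $d/\epsilon^3$ [9, 10], also without a trusted server [11]. We use the same device. For min-max problems, Zhang et al. [3] and Xu et al. [12] reach this order with a curator. Without one, Gupta et al. [2] obtain $d/\epsilon^4$. Lowy and Liu [13] show that a curator can avoid the inner dimension in bilevel problems.

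**Table 1.** Requirements on $mn^2\rho$, with $\rho\asymp\theta^2/\ln(1/\gamma)$. All rows omit $L,\Delta,G$. Earlier results also omit $\kappa$ and logarithms.

| Work | Protected object | Sufficient | Necessary |
|---|---|---|---|
| Quan et al. [1] (no gain from $n$) | network averages | $d/\epsilon^8$ | – |
| Gupta et al. [2] | all messages | $d/\epsilon^4$ | – |
| [3, 12] (curator, $m=1$) | output | $d/\epsilon^3$ | $d/\epsilon^2$ [3] |
| This paper | all messages | $(\sqrt\kappa d_1+\kappa^{3/2}d_2)/\epsilon^3$ | the same |

Our lower bound follows McGregor et al. [14] in viewing privacy as a limit on information cost. It uses the Hellinger method and gap encoding of Bar-Yossef et al. [15], the direct-sum argument of Barak et al. [16], and the inner-product extractor of Chor and Goldreich [17]. Hiding a path between two parties is familiar from local search [18], and chains with long steps appear in [19]. The new ingredient is a smooth binary counter that embeds such a path in polylogarithmic dimension and makes each step cost $\Omega(d_1)$ or $\Omega(d_2)$ information.

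## 3 Problem Formulation and Motivation

### 3.1 Problem Formulation

The agents are the vertices of a connected graph. Agent $i$ holds records $z_{i1},\dots,z_{in}\in\mathcal Z$. The problem is

$$\min_{x\in\mathbb R^{d_1}}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad f_i=\frac1n\sum_{l=1}^nF(\cdot\,;z_{il}).$$

The loss $F$ is public, and $\mathcal Y\subseteq\mathbb R^{d_2}$ is closed and convex with nonempty interior. We seek $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

A *protocol* is a finite sequence of messages. Each message is computed from the sender's records, the sender's randomness and earlier messages. The *transcript* $\Pi$ contains all messages, all public randomness and the output.

**Definition 1** (zCDP [20]). A protocol is $\rho$-zCDP if $D_\alpha(\Pi_Z\|\Pi_{Z'})\le\alpha\rho$ for all $\alpha>1$ and all $Z,Z'\in\mathcal Z^{mn}$ that differ in one record. Here $D_\alpha$ is the Rényi divergence.

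This is the type of moment bound used in the privacy proof of [1]. We need four facts from [20]:

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- Budgets add under adaptive composition.
- Changing $k$ records multiplies the budget by at most $k^2$.
- For $\theta\le\ln(1/\gamma)$, the choice $\rho=\theta^2/(8\ln(1/\gamma))$ gives $(\theta,\gamma)$-DP.

### 3.2 Motivating Applications

- **Few dual variables.** In AUC maximization across hospitals, $x$ is a large model and $y$ is very small. Our guarantee charges the model dimension only $\sqrt\kappa$.
- **Many dual variables.** In robust risk assessment across banks, a small decision vector may face a high-dimensional adversary. Our lower bound shows that the adversary's dimension can dominate the cost, even though only $x$ is requested.

## 4 Solution Approach

### 4.1 Preliminaries

Write $w=(x,y)$ and $\kappa=L/\mu$, with $L,G,\mu,\Delta$ as in Section 5.1. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants. Define

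$$\|w\|_\kappa^2=\|x\|^2+\|y\|^2/\kappa,\qquad \|g\|_*^2=\|g_x\|^2+\kappa\|g_y\|^2,$$

$$d_\kappa=d_1+\kappa d_2,\qquad N=mn^2\rho,\qquad \beta=\frac{2\kappa d_\kappa}N,\qquad N_\star=\frac{\sqrt\kappa\,d_\kappa L\Delta G}{\epsilon^3}.$$

The method accesses the data through two queries.

- In $\mathrm{Grad}(w;k)$, agent $i$ computes $\nabla f_i(w)$ and sets $s=G$.
- In $\mathrm{Diff}(w,w';k)$, it computes $\nabla f_i(w)-\nabla f_i(w')$ and sets $s=L\|w-w'\|$.

In both cases the agent adds noise $\mathcal N(0,\frac{2ks^2}{n^2\rho}I)$. The noisy vectors are summed along a breadth-first spanning tree, and their average is sent back to everyone. This takes at most twice the graph diameter in rounds. The root need not be trusted.

Given the past, the error $e$ of the average has mean zero and satisfies

$$\mathbb E\|e\|_*^2\le k\beta G^2/\kappa\quad(\mathrm{Grad}),\qquad \mathbb E\|e\|_*^2\le k\beta L^2\|w-w'\|_\kappa^2\quad(\mathrm{Diff}).\tag{1}$$

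### 4.2 Private proximal descent-ascent

Set

$$c_0=10^{-5},\quad \eta=\frac1{8\kappa L},\quad K=\lceil100\kappa\rceil,\quad q=\Big\lceil\frac G{\sqrt\kappa\,\epsilon}\Big\rceil,\quad S=\lceil\log_2(2\kappa)\rceil.$$

Let $T$ be the least multiple of $q$ with $T\ge L\Delta/(c_0\epsilon^2)$.

**Subroutine** $\mathrm{Solve}(x^\circ,w,v;k)$.

1. Set $(x,y)=w$ and repeat $K$ times:
$$g=v+\mathrm{Diff}((x,y),w;kK),\qquad x\leftarrow x-\eta\big(g_x+2L(x-x^\circ)\big),\qquad y\leftarrow\mathrm{Proj}_{\mathcal Y}(y+\kappa\eta g_y).$$
2. Return $w^+=(x,y)$ and $v^+=v+\mathrm{Diff}(w^+,w;k)$.

**Algorithm 1.** Start from $w_0=(x_0,y_0)$.

1. For $t=0,\dots,T-1$: if $q$ divides $t$, reset $v_t=\mathrm{Grad}(w_t;6T/q)$. Then set $(w_{t+1},v_{t+1})=\mathrm{Solve}(x_t,w_t,v_t;6T)$.
2. Draw $\zeta$ uniformly from $\{0,\dots,T-1\}$. Set $\tilde w_0=w_\zeta$ and $\tilde v_0=\mathrm{Grad}(\tilde w_0;6)$.
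3. For $s=0,\dots,S-1$, set $(\tilde w_{s+1},\tilde v_{s+1})=\mathrm{Solve}(x_\zeta,\tilde w_s,\tilde v_s;6S)$.
4. Output $\hat x=\tilde x_S$.

During one call to Solve, the error in $v$ is fixed and acts as a linear perturbation of $f$. All new noise is proportional to the distance travelled. Step 1 finds a near-stationary point of the Moreau envelope, and Step 3 converts it into a near-stationary point of $\Phi$.

## 5 Theoretical Analysis

### 5.1 Convergence analysis

**Assumption 1** (Smoothness). Each $\nabla F(\cdot\,;z)$ is $L$-Lipschitz on $\mathbb R^{d_1}\times\mathcal Y$.

**Assumption 2** (Bounded influence). For all $w,z,z'$, we have $\|\nabla F(w;z)-\nabla F(w;z')\|\le2G$.

**Assumption 3** (Strong concavity). Each $f(x,\cdot)$ is $\mu$-strongly concave, with maximizer $y^*(x)$.

**Assumption 4** (Initialization). We have $\Phi(x_0)-\inf\Phi\le\Delta$ and $\mu\|y_0-y^*(x_0)\|^2\le\Delta$.

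**Remark 1.** Assumption 2 follows from $\|\nabla F\|\le G$. Only the global objective must be concave. Under these assumptions, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz [21, Lemma 4.3].

**Theorem 1.** *Let Assumptions 1–4 hold and let $0<\epsilon\le G/\sqrt\kappa$. If*

$$mn^2\rho\ \ge\ C\Big(N_\star+\frac{\kappa\ln(2\kappa)\,d_\kappa G^2}{\epsilon^2}\Big),\tag{2}$$

*then Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. It makes $O(\kappa L\Delta/\epsilon^2+\sqrt\kappa G/\epsilon+\kappa\ln(2\kappa))$ queries.*

The term $N_\star$ dominates (2) when $\epsilon\le L\Delta/(\sqrt\kappa G\ln(2\kappa))$.

**Remark 2.** The theorem also covers the sampling model of [1], where $f_i=\mathbb E_{z\sim D_i}F(\cdot\,;z)$. Take $n=1$ and $\rho\le1$, and let each agent answer each query with one fresh sample. The sampling error is conditionally centered and has second moment at most $2\kappa s^2/m$ in $\|\cdot\|_*$, so the bounds (1) at most double. The proof uses nothing else about the errors. Thus the theorem holds for the population objective, and the exponent $\epsilon^{-8}$ of [1] becomes $\epsilon^{-3}$.

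### 5.2 Privacy analysis

**Theorem 2.** *Under Assumptions 1 and 2, the transcript of Algorithm 1 is $\rho$-zCDP. In the model of Remark 2, this holds even if all samples of one agent are replaced.*

The next theorem shows that the budget in Theorem 1 is necessary.

**Theorem 3.** *Let $m\ge2$, $n\ge1$, $0<\rho\le1$ and $\kappa\ge C$. Suppose that*

$$\min\{d_1,d_2\}\ge C\ln^2N_\star,\qquad \epsilon\le c\min\Big\{\frac G{\sqrt\kappa},\ \frac G{\ln^3N_\star},\ \frac{\sqrt\kappa L\Delta}G\Big\}.$$

*There exist a set $\mathcal Y$ of diameter at most $G/L$, a starting point, and a loss satisfying Assumption 1 and $\|\nabla F\|\le G$, with the following property. If a $\rho$-zCDP protocol achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ on every dataset satisfying Assumptions 3 and 4, then*

$$mn^2\rho\ \ge\ c\,\big(\sqrt\kappa\,d_1+\kappa^{3/2}d_2\big)\frac{L\Delta G}{\epsilon^3}.$$

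*If also $\epsilon\le cG/\kappa$ and $n\ge\sqrt\kappa G/\epsilon$, the loss can be chosen $\mu$-strongly concave for every record.*

**Remark 3** (Separation from a curator). Suppose every record's loss is strongly concave. Replacing one record moves $y^*(x)$ by at most $2G/(\mu mn)$, so $\nabla\Phi(x)$ has sensitivity at most $4\kappa G/(mn)$. A curator can run $O(\kappa L\Delta/\epsilon^2)$ steps of noisy gradient descent on $\Phi$. This succeeds when $m^2n^2\rho\ge C\kappa^3d_1L\Delta G^2/\epsilon^4$, whatever $d_2$ is.

Now take $m=2$, let $d_1$ and $1/\epsilon$ be suitable powers of $\ln d_2$, and fix the other parameters. The curator needs $\operatorname{polylog}(d_2)$ records, while Theorem 3 forces $n=\Omega(\sqrt{d_2})$.

For merely concave problems, we measure stationarity by the Moreau envelope $\Psi(x)=\min_{x'}\{\Phi(x')+2L\|x'-x\|^2\}$.

**Corollary 1.** *Consider problems that satisfy Assumptions 1 and 2, with $f(x,\cdot)$ concave, $\operatorname{diam}\mathcal Y\le G/L$ and $\Phi(x_0)-\inf\Phi\le\Delta$. Put*

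$$N_{\rm c}=\frac{L\Delta G^2d_1}{\epsilon^4}+\frac{L\Delta G^4d_2}{\epsilon^6}.$$

*Let $m\ge2$, $\rho\le1$, $\min\{d_1,d_2\}\ge C\ln^2N_{\rm c}$ and $\epsilon\le c\min\{G,\sqrt{L\Delta},G/\ln^3N_{\rm c}\}$. To guarantee $\mathbb E\|\nabla\Psi(\hat x)\|^2\le\epsilon^2$ under $\rho$-zCDP, the condition $mn^2\rho\ge CN_{\rm c}$ is sufficient and $mn^2\rho\ge cN_{\rm c}$ is necessary.*

## 6 Conclusion

When all messages must be private, a primal coordinate costs $\sqrt\kappa/\epsilon^3$ and a dual coordinate costs $\kappa^{3/2}/\epsilon^3$. Both costs are optimal up to absolute constants. The upper bound also gives $(\theta,\gamma)$-DP. The lower bound is proved for zCDP, and it does not cover arbitrary $(\theta,\gamma)$-DP protocols, secret channels or constant dimensions. Those cases are left open here.

## Appendix A. Proof of convergence

### A.1 Basic lemmas

Let $w[x^\circ,b]$ be the unique saddle point of $f(w)+b^\top w+L\|x-x^\circ\|^2$. Put $V(w)=(\nabla_xf(w)+2Lx,\,-\nabla_yf(w))$.

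**Lemma 1.** *For $\delta=w-w'$ and $D=V(w)-V(w')$,*

$$D^\top\delta\ge L\|\delta\|_\kappa^2,\qquad \|D\|_*^2\le8\kappa L\,D^\top\delta.$$

*Moreover, $\|w[x,b]-w[x',b']\|_\kappa\le2\|x-x'\|+\|b-b'\|_*/L$.*

*Proof.* Suppose first that $f$ is $C^2$. Integrating its Hessian along the segment gives

$$D=(A_1\delta_x+B\delta_y,\ -B^\top\delta_x+A_2\delta_y),$$

where $LI\preceq A_1\preceq3LI$, $\mu I\preceq A_2\preceq LI$ and $\|B\|\le L$. Let $p_1=\delta_x^\top A_1\delta_x$ and $p_2=\delta_y^\top A_2\delta_y$. Then $D^\top\delta=p_1+p_2\ge L\|\delta\|_\kappa^2$, and

$$\|D\|_*^2\le6Lp_1+2L^2\|\delta_y\|^2+2\kappa L^2\|\delta_x\|^2+2\kappa Lp_2\le8\kappa L(p_1+p_2).$$

Mollification gives the general case in the interior, and continuity extends it to the boundary.

For the last claim, let $\delta$ be the difference of the two saddle points. Adding their optimality inequalities gives $L\|\delta\|_\kappa^2\le(2L\|x-x'\|+\|b-b'\|_*)\|\delta\|_\kappa$. ∎

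**Lemma 2.** *Let $k\beta\le c_0$, $b=v-\nabla f(w)$ and $\bar w=w[x^\circ,b]$. Given its arguments, $\mathrm{Solve}(x^\circ,w,v;k)$ satisfies*

$$\mathbb E\|w^+-\bar w\|_\kappa^2\le\|w-\bar w\|_\kappa^2/2000.$$

*Proof.* The vector $g$ is an unbiased estimate of $\nabla f+b$ at the current point. The noiseless step fixes $\bar w$, and projection is nonexpansive in $\|\cdot\|_\kappa$. By Lemma 1,

$$\|\delta-\eta(D_x,\kappa D_y)\|_\kappa^2=\|\delta\|_\kappa^2-2\eta D^\top\delta+\eta^2\|D\|_*^2\le(1-\eta L)\|\delta\|_\kappa^2.$$

Let $a_l$ be the expected squared distance to $\bar w$ after $l$ steps. By (1),

$$a_{l+1}\le\Big(1-\frac1{8\kappa}\Big)a_l+\frac{2kK\beta}{64\kappa^2}(a_l+a_0)\le\Big(1-\frac1{10\kappa}\Big)a_l+\frac{4c_0}\kappa a_0.$$

Hence $a_K\le(e^{-10}+40c_0)a_0\le a_0/2000$. ∎

### A.2 Proof of Theorem 1

We have $q\le2G/(\sqrt\kappa\epsilon)$ and $T\le q+L\Delta/(c_0\epsilon^2)$. Thus (2) implies

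$$6qT\beta\le c_0,\qquad 6S\beta G^2\le c_0\epsilon^2.\tag{3}$$

The first inequality needs only $N\ge C(N_\star+d_\kappa G^2/\epsilon^2)$. The second implies $6S\kappa\beta\le c_0$. So Lemma 2 applies to every call.

**First stage.** Let $\bar w_t=(\bar x_t,\bar y_t)=w[x_t,0]$ and $b_t=v_t-\nabla f(w_t)$. Define

$$r_t=\|w_t-\bar w_t\|_\kappa,\qquad e_t=\|w_{t+1}-\bar w_t\|_\kappa,\qquad g_t=\|x_t-\bar x_t\|.$$

Let $\mathsf R,\mathsf E,\mathsf B$ be the sums over $t<T$ of $\mathbb Er_t^2$, $\mathbb Ee_t^2$ and $\mathbb E\|b_t\|_*^2/L^2$. Put $\mathsf U=c_0T\epsilon^2/L^2\ge\Delta/L$. Lemmas 1 and 2 give

$$\mathsf E\le\mathsf R/500+3\mathsf B.\tag{4}$$

The envelope $\varphi(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}$ satisfies

$$\varphi(x_{t+1})\le\Phi(\bar x_t)+L\|\bar x_t-x_{t+1}\|^2\le\varphi(x_t)-Lg_t^2+Le_t^2.$$

Therefore $\sum_t\mathbb Eg_t^2\le\mathsf U+\mathsf E$. Lemma 1 also gives $r_{t+1}\le e_t+2\|x_{t+1}-x_t\|\le3e_t+2g_t$.

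At the start, $Lg_0^2\le\Delta$. Since $f(x_0,\bar y_0)\ge\varphi(x_0)\ge\inf\Phi$, strong concavity gives $\mu\|\bar y_0-y^*(x_0)\|^2\le2\Delta$. With Assumption 4, this yields $r_0^2\le7\Delta/L$. Summing,

$$\mathsf R\le15\mathsf U+26\mathsf E.\tag{5}$$

At a reset, (1) and (3) give $\mathbb E\|b_t\|_*^2\le c_0\epsilon^2$, because $G^2/\kappa\le q^2\epsilon^2$. Between resets $b_t$ is a martingale. Its increment at step $t$ has second moment at most $6T\beta L^2\,\mathbb E(r_t+e_t)^2$ and affects at most $q$ later indices. Hence

$$\mathsf B\le\mathsf U+2c_0(\mathsf R+\mathsf E).\tag{6}$$

Inequalities (4) and (6) give $\mathsf E\le\mathsf R/400+4\mathsf U$. Then (5) gives $\mathsf R\le128\mathsf U$, that is,

$$L^2\,\mathbb Er_\zeta^2\le128c_0\epsilon^2.\tag{7}$$

**Second stage.** Put $\tilde b_s=\tilde v_s-\nabla f(\tilde w_s)$ and $\delta_s=\|\tilde w_s-w[x_\zeta,\tilde b_s]\|_\kappa$. By (1), (3), (7) and Lemma 1,

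$$\kappa\mathbb E\|\tilde b_0\|_*^2\le c_0\epsilon^2,\qquad L^2\mathbb E\delta_0^2\le258c_0\epsilon^2.$$

Lemma 2 gives $\mathbb E\|\tilde w_{s+1}-\tilde w_s\|_\kappa^2\le3\mathbb E\delta_s^2$. Consequently,

$$\kappa\mathbb E\|\tilde b_{s+1}-\tilde b_s\|_*^2\le3c_0L^2\mathbb E\delta_s^2,\qquad \mathbb E\delta_{s+1}^2\le(10^{-3}+6c_0)\mathbb E\delta_s^2\le\tfrac14\mathbb E\delta_s^2.$$

Thus $\kappa^2L^2\mathbb E\delta_S^2\le258c_0\epsilon^2$. Summing the martingale increments gives $\kappa\mathbb E\|\tilde b_S\|_*^2\le2c_0\epsilon^2$.

Let $b=\tilde b_S$ and $(x',y')=w[x_\zeta,b]$. Optimality and Lemma 1 give

$$\nabla_xf(x',y')=-b_x-2L(x'-x_\zeta),\qquad \|y'-y^*(x')\|\le\frac{\|b_y\|}\mu,\qquad \|x'-x_\zeta\|\le r_\zeta+\frac{\|b\|_*}L.$$

By Remark 1,

$$\|\nabla\Phi(\hat x)\|\le2\kappa L\delta_S+2Lr_\zeta+4\sqrt\kappa\|b\|_*.$$

The second moment is at most $3(1032+512+32)c_0\epsilon^2\le\epsilon^2$. There are at most $(T+S)(K+2)$ queries. ∎

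## Appendix B. Proof of privacy guarantee

Given the earlier transcript, the query points and $s$ are fixed. Replacing one record changes only its owner's vector, and changes it by at most $2s/n$. This follows from Assumption 2 for Grad and from Assumption 1 for Diff.

A query with parameter $k$ therefore costs $\rho/k$, and a call to Solve costs $2\rho/k$. Step 1 costs $\rho/6+\rho/3$, and so do Steps 2 and 3 together. Every message is a function of the noisy vectors and $\zeta$, so the transcript is $\rho$-zCDP.

With $n=1$, the sensitivity bound holds at every query even if the agent's samples differ at every query. This proves Theorem 2. ∎

## Appendix C. Proof of the lower bound

Auxiliary notation in this appendix is local. We first prove an information bound for a two-party search problem and then embed that problem in a smooth objective. The hidden path is specified by *marks*, which will be stored in every record, and *pointers*, which will be stored in few records. Marks are too well hidden to be found by search. The agents must therefore decode pointers, and privacy limits how many they can decode.

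### C.1 A two-party search problem

Let $\mathbb F$ be a field of size $W$, a power of two. Its elements are called *keys*. A *cell* is a string $c=(c_0,\dots,c_{J-1})\in(\mathbb F\cup\{\bot\})^J$, where $\bot$ denotes a blank.

Let $T=2^J-1$. Keys $u_1,\dots,u_T$ define a path of cells. The cell $c^0$ is all blank. To obtain $c^t$, write $u_t$ in the lowest blank position of $c^{t-1}$ and blank all lower positions. Thus the nonblank positions of $c^t$ are the positions of the ones in the binary expansion of $t$.

For each cell, Alice holds $(a_c,A_c)$ and Bob holds $(b_c,B_c)$, both in $\mathbb Z_{2M}\times\mathbb F^{\ell+1}$. Define

$$H(A,B)=A^{(0)}+B^{(0)}+\sum_{i=1}^\ell A^{(i)}B^{(i)}.$$

- Under the *background law*, $b_c,A_c,B_c$ are uniform, $a_c-b_c$ is uniform on $\{0,1\}$, and these four variables are independent.
- *Marking* a cell sets $(a_c,b_c)=(M,0)$.
- A cell *points to* $u$ if $(A_c,B_c)$ is uniform on $\{H=u\}$. Each share alone is still uniform.

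Under the law $\mathcal D$, the keys are independent and uniform, and the cells are independent given the keys. For each $t\ge1$, the cell $c^t$ is marked and $c^{t-1}$ points to $u_t$. Everything else has the background law. The task is to output $c^T$.

A *channel* maps inputs $(X,Y)$ to a transcript whose density factors as $q_A(\pi|X)q_B(\pi|Y)$. Every two-party protocol is a channel: group the conditional densities of the messages by sender. The *cost* of a channel under an input law is $I(X;\Pi|Y)+I(Y;\Pi|X)$, in nats.

**Lemma 3** (Direct sum, after [16]). *Suppose the input consists of independent pairs $(X_v,Y_v)$ and $I(X,Y;\Pi)\le I_0$. For each $v$, the map $(X_v,Y_v)\mapsto(X_{<v},Y_{>v},\Pi)$ is a channel. The costs of these channels sum to at most $2I_0$.*

*Proof.* Given $(X_{<v},Y_{>v})$, the variables $X_{>v}$ and $Y_{<v}$ are independent. Averaging over them preserves the factorization. Independence of the pairs gives $I(X_v;\Pi|X_{<v},Y_{\ge v})\le I(X_v;\Pi|X_{<v},Y)$. The right sides sum to $I(X;\Pi|Y)\le I_0$. The other half is symmetric. ∎

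**Lemma 4** (Pointers). *Let $W\ge8$ and $\ell\ge200$. Suppose a channel has cost $\iota$ when $(A,B)$ is uniform on $\{H=u\}$. Replacing this input by a uniform pair changes the transcript by at most $4\iota/(\ell\ln W)+1/8$ in total variation.*

*Proof.* Let $\mathsf P$ and $\mathsf Q$ be the joint laws of input and transcript for the conditioned and the uniform input. Then $d\mathsf P/d\mathsf Q=W\mathbf 1[H=u]$. Under $\mathsf Q$, given $\pi$, the shares are independent. Let $\alpha_\pi,\beta_\pi$ be their densities relative to the uniform law.

Since $\alpha_\pi(A)=\mathsf Q(\pi|A,B)/\mathsf Q(\pi|B)$ and $\mathsf P(\pi|B)\le W\mathsf Q(\pi|B)$,

$$\mathbb E_{\mathsf P}\ln\alpha_\Pi(A)\le I_{\mathsf P}(A;\Pi|B)+\ln W.$$

Also $\mathsf P(\alpha_\Pi(A)<e^{-s})\le We^{-s}$, so the negative part of the logarithm has mean at most $\ln W+1$. The symmetric bounds hold for $\beta$. By Markov's inequality, the event $\max\{\alpha_\Pi(A),\beta_\Pi(B)\}>W^{\ell/4}$ has $\mathsf P$-probability at most $4(\iota+5\ln W)/(\ell\ln W)$.

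Let $\tilde\alpha,\tilde\beta$ be the densities with values above $W^{\ell/4}$ replaced by zero. Their squared $L^2$ norms are at most $W^{\ell/4}$. For a nontrivial additive character $\psi$ of $\mathbb F$, average first over $A^{(0)},B^{(0)}$ and then use orthogonality of characters on $\mathbb F^\ell$. For uniform $A,B$ this gives

$$|\mathbb E\,\tilde\alpha(A)\tilde\beta(B)\psi(H(A,B))|\le W^{-\ell/2}\|\tilde\alpha\|_2\|\tilde\beta\|_2\le W^{-\ell/4}.$$

Expand $W\mathbf 1[H=u]=\sum_\psi\psi(H-u)$. Every transcript event $\mathcal E$ then satisfies

$$\mathsf P(\mathcal E)\le\mathsf Q(\mathcal E)+W^{1-\ell/4}+\frac{4\iota}{\ell\ln W}+\frac{20}\ell.\qquad∎$$

**Lemma 5** (Hidden blocks). *Let $\nu$ be the background law on a set of cells, and let $\nu'$ be another input law on those cells. Suppose each party's marginal under $\nu'$ is within total variation $\zeta$ of a law with density at most $2M$ relative to its marginal under $\nu$. If a channel has cost $\iota$ under $\nu$, its transcripts under $\nu$ and $\nu'$ are within total variation $9(M^2\sqrt\iota+\zeta)$.*

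*Proof.* Let $\phi(X,Y)\in L^2$ be the square root of the transcript density. Put $\phi_0=\phi-\mathbb E_\nu\phi$ and $e=\|\phi_0\|\le2$. Let $\phi_1=\mathbb E_\nu[\phi_0|X]$ and $\phi_2=\mathbb E_\nu[\phi_0|Y]$.

Conditional means minimize squared error, and $\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)$. Hence

$$\iota\ge\mathbb E\|\phi_0-\phi_1\|^2+\mathbb E\|\phi_0-\phi_2\|^2=2\mathbb E_\nu e^2-s,\qquad s:=\mathbb E\|\phi_1\|^2+\mathbb E\|\phi_2\|^2.$$

Under $\nu$, the input $Y$ is uniform on a finite abelian group and $X-Y$ is independent of $Y$. Every nontrivial Fourier coefficient of $X-Y$ has modulus at most $\varrho=\cos(\pi/2M)\le1-M^{-2}$. Thus $2\mathbb E\langle\phi_1,\phi_2\rangle\le\varrho s$, and

$$s=\mathbb E\langle\phi_0,\phi_1+\phi_2\rangle\le\sqrt{(1+\varrho)\,s\,\mathbb E_\nu e^2}.$$

So $s\le(1+\varrho)\mathbb E_\nu e^2$, and therefore $\mathbb E_\nu e^2\le M^2\iota$.

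Now draw $(X,Y)\sim\nu'$, and then $Y'\sim\nu(\cdot|X)$ and $X'\sim\nu(\cdot|Y)$. The Pythagorean lemma of [15], which uses only the factorization, gives

$$\|\phi(X,Y)-\phi(X',Y)\|\le\sqrt2\,\|\phi(X,Y')-\phi(X',Y)\|.$$

Hence $e(X,Y)\le\sqrt2\,e(X,Y')+(1+\sqrt2)\,e(X',Y)$. By the assumption on marginals, both $e(X,Y')$ and $e(X',Y)$ have mean at most $2M^2\sqrt\iota+2\zeta$. Total variation is convex and is at most $\|\sqrt p-\sqrt q\|$. The distance in question is therefore at most $\mathbb E_{\nu'}e+\mathbb E_\nu e$, which gives the claim. ∎

**Lemma 6.** *Suppose a channel satisfies $I(X,Y;\Pi)\le I_{\rm all}$ for every input law, and $I(X,Y;\Pi)\le I_{\rm ptr}$ whenever the tables $a,b$ are fixed. Let $\ell\ge200$ and $W\ge CJ^2M^4(I_{\rm all}+T^2)$. If the channel outputs $c^T$ with probability at least $1/2$ under $\mathcal D$, then*

$$I_{\rm ptr}\ge T\ell\ln W/32.$$

*Proof.* For $1\le t\le s\le T+1$, obtain $\mathcal D_{t,s}$ from $\mathcal D$ by restoring the background law on the pointer of $c^{t-1}$ and on the whole cells $c^t,\dots,c^{s-1}$. We first show that success under $\mathcal D_{t,t}$ has probability at most $1/8$.

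Fix $s\le T$. Let $j$ be the position written at step $s$, and put $s'=s+2^j$. Consider the $W$ blocks

$$\mathcal B_v=\{c:\ c_{>j}=c^s_{>j},\ c_j=v\},\qquad v\in\mathbb F.$$

The path cells in these blocks are exactly $c^s,\dots,c^{s'-1}$, and all lie in $\mathcal B_{u_s}$. Under $\mathcal D_{t,s}$, the keys $u_s,\dots,u_{s'-1}$ affect no data outside the blocks. Condition on all other keys and all outside data. Under $\mathcal D_{t,s'}$, the blocks are independent with the background law $\nu$. Under $\mathcal D_{t,s}$, the uniformly chosen block $\mathcal B_{u_s}$ instead has some law $\nu'$.

We check Alice's marginal under $\nu'$; Bob's is symmetric. Her pointer shares are uniform and independent of the keys. Remove the marks at $c^{s'-1},\dots,c^{s+1}$ in this order. Given the earlier keys, each removed mark fixes one uniformly chosen entry among $W$ independent uniform elements of $\mathbb Z_{2M}$. This has $\chi^2$-divergence $(2M-1)/W$, so each removal costs at most $\sqrt{M/W}$ in total variation. The remaining mark at $c^s$ gives density at most $2M$. Lemma 5 therefore applies with $\zeta=T\sqrt{M/W}$.

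By Lemma 3, the average cost of a block under $\nu$ is at most $2I_{\rm all}/W$. So passing from $\mathcal D_{t,s}$ to $\mathcal D_{t,s'}$ changes the conditional law of $(u_s,\Pi)$ by at most

$$\zeta'=9\big(M^2\sqrt{2I_{\rm all}/W}+T\sqrt{M/W}\big).$$

If $s'\le T$, then $c^T$ is determined by the conditioned keys, so the success probability changes by at most $\zeta'$. If $s'=T+1$, then success requires guessing $c^T_j=u_s$, which is independent of the input under $\mathcal D_{t,T+1}$. Starting from $s=t$, the position $j$ increases at every step, so there are at most $J$ steps. Success under $\mathcal D_{t,t}$ thus has probability at most $J\zeta'+1/W\le1/8$.

Finally, under $\mathcal D$, condition on the keys and on all data except the $T$ path pointers. These pointers are then independent. Let $\iota_t$ be their costs from Lemma 3, so that $\sum_t\iota_t\le2I_{\rm ptr}$. Making pointer $t$ uniform yields $\mathcal D_{t,t}$ and lowers the success probability by at least $3/8$. Lemma 4 gives $\mathbb E\iota_t\ge\ell\ln W/16$. Summing over $t$ proves the claim. ∎

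### C.2 A smooth embedding

A *code* is a set of unit vectors with pairwise inner products at most $1/2$. By Hoeffding's inequality for random sign vectors, a code of size $Q$ exists in dimension $\lceil16\ln Q\rceil$. We identify the keys with a code in $\mathbb R^k$. We also fix codes $\{e_c\}$ for the cells and $\{\mathrm{enc}A\}$ for $\mathbb F^{\ell+1}$.

Fix a smooth step $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between. Fix a smooth radial bump $\chi$ with values in $[0,1]$ that equals $1$ on $\|v\|\le1/4$ and $0$ on $\|v\|\ge1/3$.

Below, $\delta$ is a sufficiently small absolute constant, $R$ exceeds a constant depending on $\delta$, $M=\lceil CJ^3/\delta\rceil$, and $\bar\kappa\ge1$.

**Readings.** The counter is $\xi=(\xi_0,\dots,\xi_{J-1})\in(\mathbb R^k)^J$. Put

$$\langle v\rangle=\sqrt{1+\|v\|^2},\qquad r_u(v)=8u^\top v-7\langle v\rangle.$$

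Direct calculation gives $-15\langle v\rangle\le r_u\le\langle v\rangle$, $\|\nabla r_u\|\le15$ and $\|\nabla^2r_u\|\le7/\langle v\rangle$. It also gives

$$u^\top\nabla r_u\ge1,\qquad v^\top\nabla r_u(v)=r_u(v)+7/\langle v\rangle,\qquad r_u+r_{u'}<0\quad(u\ne u').\tag{8}$$

The last inequality uses $8\sqrt3<14$.

**Marks.** Let $R_j=3R\,2^j/(j+1)^2\ge R$, $D_0=0$ and $D_{j+1}=2D_j+4R_j$. Then $D_j\le10R\,2^j$. Define

$$g_j(v;u)=\sigma\Big(\frac{r_u(v)}{R_j}-2\Big),\qquad g_j(v;\bot)=1-\sum_u\sigma\Big(\frac{r_u(v)}{R_j}-1\Big),$$

$$\omega_j(r)=D_j\,\sigma\Big(\frac r{R_j}-1\Big)+\int_0^r\sigma(s)\,\sigma\Big(4-\frac s{R_j}\Big)ds.$$

At each $v$, at most one of the gates $g_j(v;\cdot)$ is nonzero. Their gradients are $O(1/R_j)$ and their Hessians are $O(1/R_j^2)$. Wherever a gate or $\omega_j$ vanishes, so do its derivatives.

The *level* of a cell $c\ne c^0$ is its lowest nonblank position $j$. For such a cell and a table $\alpha$, set

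$$\phi_c(\xi)=\omega_j(r_{c_j}(\xi_j))\prod_{i>j}g_i(\xi_i;c_i),\qquad S_\alpha=\sum_{c\ne c^0}\alpha_c\phi_c.$$

**Pointers.** The dual variable $\eta$, restricted to $\|\eta\|\le2R$, will hold the name of the current cell. The variable $p$ will hold that cell's two pointer shares. Define

$$\Gamma_c(\xi)=\prod_jg_j(\xi_j;c_j),\qquad E(\xi)=R\sum_c\Gamma_c(\xi)e_c,$$

$$P^A(\eta)=\sum_c\chi(\eta/R-e_c)(\mathrm{enc}A_c,0),\qquad P^B(\eta)=\sum_c\chi(\eta/R-e_c)(0,\mathrm{enc}B_c).$$

Let $\psi(r)=\int_{-\infty}^r\sigma(s+31)\sigma(2-s)\,ds$, and let $j(c)$ be the lowest blank position of $c$. The public decoder is

$$U(\xi,p)=\sum_{A,B\in\mathbb F^{\ell+1}}\chi\big(p-(\mathrm{enc}A,\mathrm{enc}B)\big)\sum_{c\text{ with a blank}}\Gamma_c(\xi)\,\psi\big(r_{H(A,B)}(\xi_{j(c)})\big).$$

Each of these sums has at most one active term, and $\sum_j1/R_j\le C/R$. So for derivative orders $i=0,1,2$,

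$$\|\nabla^i\Gamma_c\|,\ \|\nabla^iP^A\|,\ \|\nabla^iP^B\|\le CR^{-i},\qquad \|\nabla^iE\|\le CR^{1-i},\qquad \|\nabla^iU\|\le C.\tag{9}$$

**Objective.** For $a\in\mathbb Z_{2M}$, let $[a]\in[0,1]$ be its cyclic distance to $0$ divided by $M$. Put $\alpha_c=[a_c]-[b_c]$. Then $\alpha_c=1$ on marked cells and $|\alpha_c|\le1/M$ elsewhere.

Let $P=\lambda_AP^A+\lambda_BP^B$ with $\lambda_A,\lambda_B\in[0.99,1.01]$, so that $\|P\|\le3/2$. The objective is

$$h=h_0-S_\alpha(\xi)+P(\eta)^\top\tau(p),$$

$$h_0=\frac\delta2\sum_j\langle\xi_j\rangle-\delta U(\xi,p)-\frac12\|\eta-E(\xi)\|^2+\Lambda(\eta,p).$$

It comes in two versions, with primal variable $\mathsf x$ and dual variable $\mathsf y$.

- **Dual version.** Take $\mathsf x=\xi$ and $\mathsf y=(\eta,p)$ with $\|p\|\le2$. Set $\bar K=\bar\kappa R$, $\tau(p)=p$ and $\Lambda=-\|p\|^2/2$.
- **Primal version.** Take $\mathsf x=(\xi,p)$ and $\mathsf y=\eta$. Set $\bar K=\sqrt{\bar\kappa}R$ and $\mathrm{sat}(t)=\int_0^t\sigma(2-s/\bar K)\,ds$. With a large absolute constant $C_1$, set
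$$\tau(p)=-\mathrm{sat}(\|p\|)\frac p{\|p\|},\qquad \Lambda=\int_0^{\|p\|}\min\{s,2\}\,ds+C_1\Big(4-\frac{\|\eta\|^2}{R^2}\Big)\sigma(\|p\|-2)\,\mathrm{sat}(\|p\|).$$

In the primal version, $\|\tau\|\le2\bar K$, $\|\nabla\tau\|\le1$ and $\|\nabla^2\tau\|\le C/\bar K$. For $\|p\|\le2$, we have $\tau=-p$ and $\Lambda=\|p\|^2/2$.

Let $\Phi_h=\max_{\mathsf y}h$. The starting point $(\mathsf x_0,\mathsf y_0)$ has $\xi=0$, $p=0$ and $\eta=E(0)=Re_{c^0}$.

**Lemma 7** (Regularity).

1. *For every table with $|\alpha_c|\le1$, we have $|S_\alpha|\le D_J$, $\|\nabla S_\alpha\|\le CJ^3$ and $\|\nabla^2S_\alpha\|\le C$.*
2. *The function $h$ is $\frac12$-strongly concave in $\mathsf y$. Moreover, $\Phi_h(0)-\inf\Phi_h\le CR2^J$ and $\|\mathsf y_0-\mathsf y^*(0)\|\le C$.*
3. *Let $|\alpha_c|\le3$, $0\le K\le3\bar K$ and $P'\in\{P^A,P^B\}$. The function $h_0-S_\alpha+KP'^\top\tau$ has a Lipschitz gradient and satisfies, almost everywhere,*
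$$\|\nabla_{\mathsf x}\|\le C(\sqrt{\bar\kappa}R+J^3),\quad \|\nabla_{\mathsf y}\|\le C\bar\kappa R,\quad \|\nabla^2_{\mathsf{xx}}\|\le C,\quad \|\nabla^2_{\mathsf{xy}}\|\le C\sqrt{\bar\kappa},\quad \|\nabla^2_{\mathsf{yy}}\|\le C\bar\kappa.$$

*Proof.* (1) At each point, at most one $\phi_c$ of each level $j$ is active. Its value is at most $D_j+4R_j=D_{j+1}-D_j$, and these bounds telescope. Since $D_j/R_j\le4(j+1)^2$ and $\sum_{i>j}1/R_i\le C/R_j$, its gradient is $O((j+1)^2)$.

Its Hessian is an $O(1)$ matrix in the diagonal block $(j,j)$ plus a remainder of norm $O((j+1)^2/R_j)$. Here we use $\|\nabla^2r_u\|\le7/R_j$ wherever the first term of $\omega_j$ varies. The diagonal blocks are distinct for distinct levels, and the remainders are summable.

(2) In the dual version, (9) gives $\nabla^2_{\mathsf{yy}}h=-I+O(\delta+1/R)$. In the primal version, the $\eta$-Hessian of $P^\top\tau$ has norm at most $C\,\mathrm{sat}(\|p\|)/R^2$. This is $O(R^{-2})$ for $\|p\|\le3$, and it is dominated by the concave $C_1$ term for $\|p\|\ge3$.

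Choosing $\eta=E(\xi)$, and $p=0$ in the dual version, gives $\Phi_h\ge-D_J-C$. Also $\Phi_h(0)\le D_J+CJ$. Finally $\|\nabla_{\mathsf y}h(0,\mathsf y_0)\|\le C$, so strong concavity bounds the distance to the maximizer.

(3) The bounds for $h_0$ and $S_\alpha$ follow from the definitions, (9), part 1 and $\|\eta-E\|\le3R$. It remains to bound $KP'^\top\tau$. In the dual version it depends only on $\mathsf y$, with gradient $O(\bar K)$ and Hessian $O(\bar K/R)$. In the primal version, the five quantities are of orders $\bar K$, $\bar K^2/R$, $1$, $\bar K/R$ and $\bar K^2/R^2$. ∎

**Lemma 8** (Stationary points). *For every input in the support of $\mathcal D$, the condition $\|\nabla\Phi_h(\mathsf x)\|\le\delta/16$ implies $r_{c^T_j}(\xi_j)>3R$ for all $j$. In particular, by (8), $\mathsf x$ determines $c^T$.*

*Proof.* Evaluate everything at the maximizing $\mathsf y$, so that $\|\nabla_{\mathsf x}h\|\le\delta/16$.

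*Step 1: the auxiliary variables track their targets.* In the dual version, $\nabla_ph=P-p-\delta\nabla_pU$ points inward on $\|p\|=2$, so it vanishes at the maximizer. In the primal version, the radial derivative in $p$ is at least $2-3/2-C\delta$ when $\|p\|\ge2$, which is impossible. In both versions we obtain

$$\|p\|<2,\qquad \|p-P(\eta)\|\le C\delta.$$

Then $\nabla_\eta h=E(\xi)-\eta+O(1/R)$ points inward on $\|\eta\|=2R$. Hence $\|\eta-E(\xi)\|\le C/R$.

Let $S^\circ=\sum_{t\ge1}\phi_{c^t}$ and $n_j=\xi_j/\langle\xi_j\rangle$. In $\nabla_\xi h$, the quadratic coupling and the derivative of $\Gamma_c$ inside $U$ contribute $O(1/R)$. The unmarked cells contribute $O(J^3/M)$. So there are a key $u^*$ and numbers $\gamma_j\in[0,1]$, given by the active term of $U$, such that

$$\Big\|\frac\delta2n_j-\nabla_{\xi_j}S^\circ-\delta\gamma_j\,\psi'(r_{u^*}(\xi_j))\nabla r_{u^*}(\xi_j)\Big\|\le\frac\delta8\qquad\text{for all }j.\tag{10}$$

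*Step 2: the counter is at a path cell.* We descend from $j=J-1$, starting with $t=0$. The induction hypothesis is that $c^t$ is blank in positions up to $j$ and that $g_i(\xi_i;c^t_i)=1$ for all $i>j$. Put $u=u_{t+2^j}$. As a function of $\xi_j$,

$$S^\circ=\text{const}+\omega_j(r_u(\xi_j))+s_0\,g_j(\xi_j;\bot)+s_1\,g_j(\xi_j;u),\qquad s_0,s_1\in[0,D_j].$$

Two cases are impossible.

- Suppose $1\le r_u\le3R_j$. Locally $S^\circ$ is a function of $r_u$ with derivative at least $1$, because $s_0\le D_j$. By (8), the vector in (10) has inner product at most $-1+16\delta$ with $u$. This contradicts (10).
- Suppose $r_v\ge R_j$ for a key $v\ne u$. Locally $S^\circ$ is a nonincreasing function of $r_v$, and $n_j^\top\nabla r_v>0$. The $\psi'$ term vanishes, because $|r_{u^*}|\ge R_j$ by (8). The inner product with $n_j$ is then at least $\frac\delta2\|n_j\|^2\ge3\delta/8$. This contradicts (10).

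Two alternatives remain. If $r_u>3R_j$, then $g_j(\xi_j;u)=1$, and we replace $t$ by $t+2^j$. Otherwise $r_u<1$ and every reading is below $R_j$. Then $g_j(\xi_j;\bot)=1$, and we keep $t$. The induction ends with $\Gamma_{c^t}(\xi)=1$.

*Step 3: this cell is the last one.* Suppose $t<T$ and let $j=j(c^t)$. At position $j$ the second alternative occurred, with $u=u_{t+1}$. Since $E(\xi)=Re_{c^t}$, Step 1 places $p$ within $1/4$ of $(\mathrm{enc}A_{c^t},\mathrm{enc}B_{c^t})$. Hence $u^*=u$ and $\gamma_j=1$, and (10) becomes

$$\Big\|\frac\delta2n_j-\vartheta\nabla r_u\Big\|\le\frac\delta8,\qquad \vartheta=\omega_j'(r_u)+\delta\psi'(r_u)\ge0.$$

If $-30\le r_u<1$, then $\vartheta\ge\delta$, so the inner product with $u$ is at most $-\delta/2$. If $r_u<-30$, then $\langle\xi_j\rangle>2$ and $n_j^\top\nabla r_u<0$, so the inner product with $n_j$ is at least $3\delta/8$. Both are contradictions. Thus $t=T$, and the first alternative occurred at every position. ∎

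### C.3 Proof of Theorem 3

We may assume $N\le N_\star$. Use the primal version if $d_1\ge\kappa d_2$, and set $d'=d_1$. Otherwise use the dual version and set $d'=d_2$.

**Parameters.** Choose a large absolute constant $C_2$ and then small ones $c_1,c_2$. Put

$$\bar\kappa=\frac\kappa{2C_2},\qquad \varsigma=\frac{32C_2\epsilon}{\delta L},\qquad R=\frac{c_1G}{\sqrt\kappa\,\epsilon},\qquad J=\Big\lfloor\log_2\frac{c_2L\Delta}{R\epsilon^2}\Big\rfloor.$$

The hypotheses ensure that $\bar\kappa\ge1$, that $R$ is large enough, that $1\le J\le\log_2N_\star$, and that $J^3\le c_1G/\epsilon$.

Let $W$ be the least power of two allowed by Lemma 6 with $I_{\rm all}=N_\star$. Then $\ln W\le C\ln N_\star$, so $\xi$ and $\eta$ need only $O(\ln^2N_\star)$ coordinates. Take the largest $\ell$ for which $p$ fits in $d'/2$ coordinates. This gives $\ell\ge200$ and $\ell\ln W\ge cd'$. Spare primal coordinates are unused, and spare dual coordinates are appended to $\eta$.

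**Records.** Alice simulates $\lfloor m/2\rfloor$ agents and Bob simulates the rest. Their fractions $\pi_A,\pi_B$ of the agents are at least $1/3$. Their *light* records have the functions

$$h_0-\pi_A^{-1}S_{[a]}\qquad\text{and}\qquad h_0+\pi_B^{-1}S_{[b]}.$$

A *heavy* record adds $(n/\bar n)\pi_A^{-1}(P^A)^\top\tau$ or $(n/\bar n)\pi_B^{-1}(P^B)^\top\tau$, respectively. To define $\bar n$, let $n_0=\max\{n/\bar K,\ \min\{1,10^6/m\}\}$.

- If $n_0\ge1$, every agent has exactly $\bar n=\lceil n_0\rceil\le n$ heavy records.
- Otherwise, every agent independently has one heavy record with probability $\bar n=n_0$, and none with the remaining probability.

All other records are light. The average over all records is $h$, where $\lambda_A$ and $\lambda_B$ are the numbers of heavy records on each side divided by their means. In the first case both equal $1$. In the second, Chebyshev's inequality puts both in $[0.99,1.01]$ with probability at least $0.94$.

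If record $z$ has the function $h_z$, define

$$F(x,y;z)=\frac{L\varsigma^2}{C_2}\,h_z\Big(\frac x\varsigma,\frac y{\varsigma\sqrt{\bar\kappa}}\Big).$$

Since $n/\bar n\le\bar K$, Lemma 7(3) gives Assumption 1 and $\|\nabla F\|\le G$. The dual domain has diameter at most $\varsigma\sqrt{\bar\kappa}(4R+4)\le G/L$. When $\lambda_A,\lambda_B\in[0.99,1.01]$, Lemma 7(2) gives Assumptions 3 and 4.

The condition $\|\nabla\Phi\|\le2\epsilon$ is equivalent to $\|\nabla\Phi_h\|\le\delta/16$. By Markov's inequality and Lemma 8, the protocol therefore finds $c^T$ with probability at least $0.94\cdot\frac34>\frac12$.

**Information.** Fix the two inputs and a reference dataset. Let $\Pi^{\rm ref}$ be the transcript on the reference dataset. Let $\Pi^{(i)}$ be the transcript when only agent $i$ receives its reference data. The transcript density is a product of one factor per agent, also after averaging over the independent heavy-record coins. Taking logarithms gives

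$$\mathrm{KL}(\Pi\|\Pi^{\rm ref})=\sum_{i=1}^m\mathrm{KL}(\Pi\|\Pi^{(i)}).$$

For any fixed reference, mutual information is at most the mean of the left side. Group privacy and convexity bound each summand by $n^2\rho$. The information is therefore always at most $N\le N_\star$.

When $a,b$ are fixed, take the all-light dataset as the reference. With deterministic counts, each summand is at most $\bar n^2\rho$. With random counts, condition on the other agents' coins and use

$$\mathrm{KL}\big((1-\bar n)\mathsf P_0+\bar n\mathsf P_1\,\big\|\,\mathsf P_0\big)\le\bar n^2\chi^2(\mathsf P_1\|\mathsf P_0)\le\bar n^2(e^{2\rho}-1)\le7\bar n^2\rho.$$

Here $\mathsf P_1$ and $\mathsf P_0$ are the transcript laws with and without agent $i$'s heavy record. In both cases we may take $I_{\rm ptr}=7m\bar n^2\rho\le28N/\bar K^2+C$.

Lemma 6 now gives $28N/\bar K^2+C\ge cTd'$. Since $d'$ exceeds a large constant,

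$$N\ge c\bar K^2Td'\ge c\,\frac{\bar K^2}R\cdot\frac{L\Delta\,d'}{\epsilon^2}.$$

The ratio $\bar K^2/R$ has order $\sqrt\kappa\,G/\epsilon$ in the primal version and $\kappa^{3/2}G/\epsilon$ in the dual version. By our choice of version, $N\ge cN_\star$.

**Concavity of every record.** Under the additional hypotheses, $n\ge\bar K$, so the counts are deterministic. Also $R/\sqrt{\bar\kappa}$ is large. The heavy term has $\mathsf y$-Hessian of norm at most $(n/\bar n)\vartheta$, where $\vartheta=C/R$ in the dual version and $\vartheta=C\sqrt{\bar\kappa}/R$ in the primal version. In both, $\vartheta\le1/4$.

Subtract $(n/\bar n)\vartheta\|\mathsf y\|^2/2$ from each heavy record and add $\vartheta\|\mathsf y\|^2/2$ to every record. The average is unchanged, and the bounds of Lemma 7(3) still hold. Since $h_0$ is $\frac34$-strongly concave, every record becomes $\frac12$-strongly concave before scaling. ∎

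### C.4 Proof of Corollary 1

**Sufficiency.** Subtract $\frac\mu2\|y-y_0\|^2$ from the loss, with $\mu=L\epsilon^2/(16G^2)$. Run Step 1 of Algorithm 1 with constants $2L$ and $6G$, and output $x_\zeta$ for a uniform $\zeta$. Here $\kappa=32G^2/\epsilon^2$, so $\epsilon\le6G/\sqrt\kappa$. Assumptions 1–4 hold, and $N\ge CN_{\rm c}$ gives the first inequality of (3).

By (7), the envelope $\Psi_\mu$ of the regularized problem satisfies $\mathbb E\|\nabla\Psi_\mu(x_\zeta)\|^2\le512c_0\epsilon^2$. The two proximal objectives are $3L$-strongly convex, and their difference lies in $[0,\mu G^2/(2L^2)]$. Their minimizers are therefore at squared distance at most $\mu G^2/(6L^3)$. This gives $\|\nabla\Psi-\nabla\Psi_\mu\|^2\le\epsilon^2/6$, and hence $\mathbb E\|\nabla\Psi(x_\zeta)\|^2\le\epsilon^2$.

**Necessity.** Use the instance of Theorem 3 with $\kappa=(cG/\epsilon)^2$, where $c$ is the constant of that theorem. Then $N_\star\asymp N_{\rm c}$. If $\|\nabla\Psi(\hat x)\|\le2\epsilon$, the proximal point $x'$ of $\hat x$ satisfies

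$$\|\nabla\Phi(x')\|\le2\epsilon,\qquad \|x'-\hat x\|\le\epsilon/(2L)\le\varsigma.$$

Lemma 8 applies to $x'$. The readings are $15$-Lipschitz, so those of $c^T$ remain positive at $\hat x$. Thus $\hat x$ determines $c^T$, and the information argument of Appendix C.3 applies unchanged. ∎
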